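# Regret-Minimizing Contracts Under Interval Costs: Menus and Randomization, Alone and Together

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite principal-agent problems, with rewards and costs in $[0,1]$, in which the principal knows only an interval for the cost of each action and minimizes the additive regret. Deterministic contracts are known to be optimal, up to constant factors, on the *worst* instance with a given level of uncertainty. We ask how much they lose on *each* instance.

The answer depends on one number, the *spread* $\Delta$: the principal's optimal utility at the most favorable costs, minus the best utility that a deterministic contract guarantees at all costs. On every interval instance, the optimal regret is $\Theta(\Delta)$ for deterministic contracts, for menus of deterministic contracts, and for randomized contracts. For menus of randomized contracts it lies between $\Delta^2/100$ and $\Delta$, and both orders occur. Thus menus alone, or randomization alone, gain at most a universal constant factor, while together they can gain quadratically and no more.

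As a consequence, we obtain a polynomial-time constant-factor approximation of the optimal regret for the first three classes on interval instances, with any number of actions and outcomes. We also show that the constant-factor comparison fails when the uncertain costs range over an $L_q$-ball, for every finite $q\ge1$.

## 1 Introduction

In a hidden-action principal-agent problem, a principal pays an agent according to the outcome of an action that the principal cannot observe. The best payment scheme, or *contract*, depends on the agent's costs, and a small error about them can change the agent's action. Bernasconi, Castiglioni, and Marchesi [4] study a principal who knows only a set $\mathcal C$ containing the cost vector. This principal minimizes the *regret*, the largest loss over $\mathcal C$ relative to a principal who knows the costs.

Such a principal has two tools beyond a single contract. A *menu* lets the agent choose among contracts, and *randomization* draws the contract from a lottery. It is shown in [4] that deterministic contracts have regret $O(\sqrt\delta)$ when $\mathcal C$ has $L_\infty$-diameter $\delta$, and that on some instances even menus of lotteries have regret $\Omega(\sqrt\delta)$. This does not tell a principal whether the tools are worth using on the instance at hand, where the optimal regret may be much smaller. We therefore ask:

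*By what factor can menus and randomization reduce the regret on a given instance?*

We answer this question, up to universal constants, when each cost ranges over its own interval. This is the form that uncertainty takes when costs are estimated separately, and it covers the $L_\infty$ confidence regions that serve as a main example in [4].

### 1.1 Our Contributions

We use the model of [4]. Actions and outcomes are finite, rewards and costs lie in $[0,1]$, payments are nonnegative, one action is known to be free, and ties are broken in the principal's favor.

#### 1.1.1 Part One: Instance-Wise Regret Guarantees

Let $B$ be the largest utility that an informed principal obtains at any cost vector in $\mathcal C$. Let $G$ be the largest utility that one deterministic contract guarantees throughout $\mathcal C$. The *spread* $\Delta=B-G$ is an upper bound on the optimal regret. The bound looks wasteful, since it evaluates the benchmark and the contract at different costs. For three of the four classes of contracts, it is nevertheless tight.

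**Theorem (Informal).** *On every interval instance, the optimal regret is at most $\Delta$ in each class, and it is at least the following.*

| | No randomization | Randomization |
|---|---|---|
| **No menu** | $\Delta/3$ | $\Delta/57$ |
| **Menu** | $\Delta/3$ | $\Delta^2/100$ |

The formal statements are Theorems 4.1, 4.3, and 5.4. The constants do not depend on the number of actions, the number of outcomes, or the widths of the intervals. We have not tried to optimize them. The exponent in the last entry cannot be improved (Theorem 5.6).

**Theorem (Informal).** *For every small $\delta$, there is an interval instance of diameter $\delta$, with five actions and five outcomes, in which a menu of two randomized contracts has regret $O(\delta)$, while every randomized contract and every menu of deterministic contracts has regret $\Omega(\sqrt\delta)$.*

On this instance, either tool alone leaves the regret at its worst-case order. Used together, they make it linear in the uncertainty.

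#### 1.1.2 Part Two: Computation and Other Uncertainty Sets

The first theorem reduces approximate regret minimization to maximizing the guaranteed utility. That problem can be solved by adapting a method of Bacchiocchi et al. [2], which gives the following (Corollary 6.2).

**Theorem (Informal).** *Given an interval instance, one can compute in polynomial time a deterministic contract whose regret is at most $3$ times that of any menu of deterministic contracts, and at most $57$ times that of any randomized contract.*

For norm balls, the algorithms of [4] give additive guarantees and run in polynomial time when the number of actions is fixed. For general finite sets, the reduction in [4] rules out any multiplicative approximation for deterministic contracts unless P = NP.

Finally, convexity cannot replace the interval structure. For every finite $q\ge1$, we give instances whose uncertain costs range over an $L_q$-ball, and in which either tool alone reduces the regret by an unbounded factor (Proposition 7.1).

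### 1.2 Related Works

**Contracts without a prior.** The closest work is [4]. Besides the results above, it shows that either tool can beat the other by an additive $\Omega(\sqrt\delta)$, using uncertainty sets with two or three points. Our results show that, on interval instances, such gaps are at most a constant factor. Bacchiocchi et al. [2] maximize the guaranteed utility against an agent who best responds only approximately. Carroll [5] studies guaranteed utility when the action set is unknown, and Kambhampati et al. [9] study randomization in that model. These three works do not address the minimax regret considered here.

**Menus in Bayesian settings.** Castiglioni, Marchesi, and Gatti [6] develop menus of randomized contracts. Alon, Dütting, and Talgam-Cohen [1] give an example in which a lottery between a generous and a cheap contract helps to sustain truthful reporting. Our separating instance uses lotteries in a related way. Guruganesh et al. [8] prove unbounded gaps in expected profit between single contracts and menus, and between deterministic and randomized menus. Their agent types differ in their outcome distributions.

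**Interval regret in optimization.** For linear combinatorial problems with interval costs, optimizing at the midpoint gives a 2-approximation of the minimax regret [10], and randomization gains at most a factor of 2 [11]. These arguments use linearity in the costs. They do not apply to contracts, where the principal's utility is piecewise constant in the costs.

## 2 Preliminaries

Section 2.1 describes the model, and Section 2.2 defines the quantities that we compare.

### 2.1 Principal-Agent Problems with Interval Costs

An instance has a set $A$ of $n$ actions, a finite set $\Omega$ of outcomes, rewards $r\in[0,1]^\Omega$, an outcome distribution $F_a$ for each action $a$, and an uncertainty set $\mathcal C\subseteq[0,1]^A$. An action $z$ has cost zero throughout $\mathcal C$. We also call a cost vector a *type*.

**Definition 2.1 (Interval instance).** An instance is an *interval instance* if $\mathcal C=\prod_{a\in A}[\ell_a,h_a]$, where $\ell_z=h_z=0$. Its diameter is $\delta=\max_a(h_a-\ell_a)$.

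All instances are interval instances, except in Section 7.

A *contract* is a vector $p\in\mathcal P=\mathbb R_+^\Omega$. Define
$$V(p,c)=\max_{a\in A}\,(F_a\cdot p-c_a)\ge0,\qquad u_p(a)=F_a\cdot(r-p).$$
The actions attaining $V(p,c)$ are the *best responses*. The agent plays a best response maximizing $u_p$, and $U(p,c)$ is the resulting utility of the principal. Let $\mathrm{OPT}(c)=\max_pU(p,c)$.

A *randomized contract* $\gamma$ is a discrete distribution over contracts. The agent sees the drawn contract before acting. A *menu* $\Gamma$ is a finite set of randomized contracts. The agent selects an element maximizing $\mathbb E_{p\sim\gamma}V(p,c)$, with ties broken in the principal's favor. The resulting expected utilities of the agent and the principal are $V(\Gamma,c)$ and $U(\Gamma,c)$.

We write $\mathcal P^R$, $\mathcal M$, and $\mathcal M^R$ for the classes of randomized contracts, menus of deterministic contracts, and menus of randomized contracts.

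### 2.2 Regret and Spread

The regret of $\Gamma$ and the optimal regret of a class $\mathcal X$ are
$$\mathcal R(\Gamma)=\sup_{c\in\mathcal C}\{\mathrm{OPT}(c)-U(\Gamma,c)\},\qquad \mathcal R^\star(\mathcal X)=\inf_{\Gamma\in\mathcal X}\mathcal R(\Gamma).$$

**Definition 2.2 (Spread).** The *spread* of an instance is $\Delta=B-G$, where
$$B=\max_{c\in\mathcal C}\mathrm{OPT}(c),\qquad G=\max_{p\in\mathcal P}\min_{c\in\mathcal C}U(p,c).$$
A contract attaining $G$ is a *max-min contract*.

Lemma 3.1 and Theorem 6.1 show that these extrema are attained. We have $0\le G\le B\le1$, and a max-min contract has regret at most $\Delta$. Hence $\mathcal R^\star(\mathcal X)\le\Delta$ for all four classes.

## 3 The Structure of Interval Instances

This section collects three lemmas used throughout the paper.

Let $h$ be the type with all costs at their upper ends. For $S\subseteq A$, let $c^S$ agree with $\ell$ on $S$ and with $h$ elsewhere, and write $c^a=c^{\{a\}}$. The segment from $h$ to $c^a$ is the *edge* of $a$. Define
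$$L(p)=V(p,h),\qquad s_p(a)=F_a\cdot p-\ell_a-L(p),\qquad w_a=F_a\cdot r-\ell_a.$$
Every type obtains at least $L(p)$. The *lead* $s_p(a)$ is how much more action $a$ offers when it is cheapest, and $w_a$ is its largest possible welfare. They satisfy
$$w_a=u_p(a)+s_p(a)+L(p).\tag{1}$$
We write $x^+=\max\{x,0\}$.

The first lemma shows that the extreme behavior of a contract occurs at the endpoints of the edges.

**Lemma 3.1.** *For every contract $p$, the following hold.*

1. *For every $a$, $V(p,c^a)=L(p)+s_p(a)^+$. If $s_p(a)>0$, then $U(p,c^a)=u_p(a)$.*
2. *If $a$ is played at some $c\in\mathcal C$, then it is a best response at $c^a$. Hence $B=\max_a\mathrm{OPT}(c^a)$.*
3. *$\min_{c\in\mathcal C}U(p,c)$ is the smallest of $U(p,h)$ and the values $u_p(a)$ with $s_p(a)>0$.*
4. *For every nonempty $S$, $U(p,c^S)\ge\min_{a\in S}U(p,c^a)$.*

The second lemma says that an informed principal could recover any slack in the agent's incentives.

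**Lemma 3.2.** *Let $t\ge0$. If $F_a\cdot p-c_a-t$ is nonnegative and at least $F_b\cdot p-c_b$ for all $b\ne a$, then $\mathrm{OPT}(c)\ge u_p(a)+t$. In particular,*
$$s_p(a)\ge0\quad\Longrightarrow\quad u_p(a)+s_p(a)\le\mathrm{OPT}(c^a)\le B.\tag{2}$$

The third lemma is the known linearization argument of Dütting, Roughgarden, and Talgam-Cohen [7], which was applied to uncertain costs in [4].

**Lemma 3.3.** *Let $\eta\in[0,1]$ and $\tilde p=p+\sqrt\eta\,(r-p)$. For every type $c$ and action $a$ with $F_a\cdot p-c_a\ge V(p,c)-\eta$, we have $U(\tilde p,c)\ge u_p(a)-2\sqrt\eta$.*

A best response at $c$ is within $2\|c-c'\|_\infty$ of optimal at $c'$. The lemma therefore implies that $\mathrm{OPT}$ is continuous and that $\Delta\le2\sqrt{2\delta}$.

## 4 Menus Alone and Randomization Alone

In this section, we show that neither tool brings the regret below a constant fraction of the spread.

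### 4.1 Menus of Deterministic Contracts

Along an edge, the principal's utility from a deterministic menu takes at most two values, whereas $\mathrm{OPT}$ is continuous. Small regret forces the two values to be close. It follows that the contract selected by type $h$ performs well against all types.

**Theorem 4.1.** *Every interval instance satisfies $\mathcal R^\star(\mathcal M)\ge\Delta/3$.*

### 4.2 Randomized Contracts

We again begin with the edges. The next lemma uses the distribution behind the $1/e$ regret bound for pricing of Bergemann and Schlag [3], which also appears in [4].

**Lemma 4.2.** *If a randomized contract has regret $\rho$, then any two values of $\mathrm{OPT}$ on the same edge differ by at most $e\rho$.*

Edges no longer suffice, because each contract in a lottery may fail on a different edge. We must lower many costs at once, which raises two difficulties. First, a cheap action that is good for the principal may draw the agent away from a bad one. Second, lowering many costs may reduce $\mathrm{OPT}$ as well, so that no regret results.

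By (1) and (2), the good actions that can interfere lie in a short window of welfare. We handle the first difficulty by lowering costs only in randomly chosen welfare windows. We handle the second by drawing a reference contract from the lottery, and lowering only those costs that do little harm to it. The reference contract then certifies that $\mathrm{OPT}$ stays high.

**Theorem 4.3.** *Every interval instance satisfies $\mathcal R^\star(\mathcal P^R)\ge\Delta/57$.*

## 5 Menus and Randomization Together

Section 5.1 bounds the gain from combining the two tools, and Section 5.2 shows that the bound is attained.

### 5.1 The Gain Is at Most Quadratic

Fix $\Gamma\in\mathcal M^R$ and $\rho>0$ with $\mathcal R(\Gamma)\le\rho$. Let $\gamma^c$ be the lottery selected by type $c$, and let $s(p)=\max_as_p(a)$. We show that contracts drawn from $\gamma^h$ have $s(p)=O(\rho)$ on average. Linearization then makes them safe against all types at an average cost of $O(\sqrt\rho)$.

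We first bound the lead of a fixed action.

**Lemma 5.1.** *For every action $a$,*
$$\mathbb E_{p\sim\gamma^h}[s_p(a)^+]\le V(\Gamma,c^a)-V(\Gamma,h)\le\rho.$$

Summing over actions would lose a factor $n$. A reference contract again avoids this loss.

**Lemma 5.2.** *We have $\mathbb E_{p\sim\gamma^h}[s(p)]\le B-\mathrm{OPT}(h)+3\rho$.*

The term $B-\mathrm{OPT}(h)$ vanishes once the intervals are slightly shortened.

**Lemma 5.3.** *Let $\ell'_a=\min\{h_a,\ell_a+4\rho\}$ and $\mathcal C'=\prod_a[\ell'_a,h_a]$. Then $\mathrm{OPT}(c)\le\mathrm{OPT}(h)$ for every $c\in\mathcal C'$.*

These lemmas yield the lower bound.

**Theorem 5.4.** *Every interval instance satisfies $\mathcal R^\star(\mathcal M^R)\ge\Delta^2/100$.*

On some instances the gain is only a constant factor. Suppose that $z$ surely yields reward $0$, and the only other action surely yields reward $1$ at a cost in $[0,\delta]$. Then $\mathrm{OPT}$ is one minus that cost, $\Delta=\delta$, and Lemma 5.3 gives $\mathcal R^\star(\mathcal M^R)\ge\Delta/4$.

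### 5.2 A Quadratic Gain Occurs

**Definition 5.5 (Separating instances).** For $\delta\in(0,10^{-4}]$, let $\varepsilon=\sqrt\delta$ and $g=11\delta/12$. The actions are $z,0,1,2,3$. For $j\in\{0,1,2,3\}$, let
$$h_j=\tfrac18+j\varepsilon,\qquad \ell_j=h_j-\delta,\qquad x_j=h_j+\lambda_j,$$
where $(\lambda_0,\lambda_1,\lambda_2,\lambda_3)=(-\varepsilon,0,\varepsilon,3\varepsilon)$. Outcome $\omega_+$ has reward $1$, and outcomes $\omega_1,\omega_2,\omega_3,\omega_-$ have reward $0$. For $k\in\{1,2,3\}$, set
$$F_{j,\omega_+}=\tfrac12+x_j,\qquad F_{j,\omega_k}=\begin{cases}\varepsilon\big(x_k-(k-j)(\varepsilon+g)\big)&j\le k,\\0&j>k,\end{cases}$$
$$F_{z,\omega_+}=\tfrac14,\qquad F_{z,\omega_k}=\varepsilon\lambda_k.$$
Each action puts its remaining probability on $\omega_-$.

Let $p^k$ pay $1/\varepsilon$ on $\omega_k$ and nothing elsewhere. When it induces action $k$, the principal gets $1/2$ and the agent gets about $\lambda_k$. It fails when action $k-1$ is cheap and action $k$ is expensive.

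The three contracts never all fail, so the principal would like the agent to choose one that works. Offered all three, however, the agent always takes $p^3$, which leaves the largest rent. A lottery over $p^1$ and $p^3$ can match the rent of $p^2$. The choice between this lottery and $p^2$ is then decided by the uncertain costs, and a small bonus makes the agent always pick an option that works.

**Theorem 5.6.** *The instance of Definition 5.5 has $\Delta\ge\sqrt\delta/100$, and it admits a menu of two randomized contracts with regret at most $5\delta/2$. Consequently,*
$$\mathcal R^\star(\mathcal M^R)=\Theta(\delta)=\Theta(\Delta^2),$$
*while $\mathcal R^\star(\mathcal P)$, $\mathcal R^\star(\mathcal M)$, and $\mathcal R^\star(\mathcal P^R)$ are all $\Theta(\sqrt\delta)$.*

## 6 Computing Contracts with Near-Optimal Regret

To turn our bounds into an algorithm, it suffices to find a max-min contract. By Lemma 3.1, each action must either have no positive lead or be good enough for the principal. Bacchiocchi et al. [2] resolve a similar disjunction by sorting actions by welfare, and their method adapts to intervals.

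For each action $j$, and each of the at most $n+1$ sets of the form $H=\{a:w_a\ge\tau\}$, consider the linear program
$$\begin{aligned}\max_{p\ge0,\ y}\quad&y\\ \text{s.t.}\quad&u_p(a)\ge y&&\forall a\in H\cup\{j\},\\ &F_a\cdot p-\ell_a\le F_j\cdot p-h_j&&\forall a\notin H.\end{aligned}\tag{3}$$

**Theorem 6.1.** *In an interval instance, the best solution among the programs (3) has value $G$ and gives a max-min contract.*

Combining this with Theorems 4.1, 4.3, and 5.4 gives the following.

**Corollary 6.2.** *Given an interval instance with rational data, one can compute in polynomial time a deterministic contract $p$ such that*
$$\mathcal R(p)\le\Delta\le\min\Big\{3\,\mathcal R^\star(\mathcal M),\ 57\,\mathcal R^\star(\mathcal P^R),\ 10\sqrt{\mathcal R^\star(\mathcal M^R)}\Big\}.$$

In particular, $p$ is a 3-approximation among deterministic contracts, and it has zero regret whenever $\mathcal R^\star(\mathcal M^R)=0$. By Theorem 5.6, the square root is unavoidable for deterministic contracts.

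## 7 Beyond Intervals

Our lower bounds use the freedom to move many costs to their extremes at once. An $L_q$-ball with finite $q$ does not allow this, and the conclusions of Section 4 then fail.

**Proposition 7.1.** *For every $q\in[1,\infty)$ and $\delta\in(0,10^{-4}]$, there is an instance in which two costs are known, the other $\lceil\delta^{-1/2}\rceil$ costs range over an $L_q$-ball of radius $\delta$, and*
$$\mathcal R^\star(\mathcal M)\le2\delta,\qquad\mathcal R^\star(\mathcal P^R)\le3\delta,\qquad\mathcal R^\star(\mathcal P)\ge\tfrac14\big(1-2^{-1/q}\big)\sqrt\delta.$$

# Appendix

Appendices A–E contain the proofs for Sections 3–7, in order.

## A Proofs Omitted from Section 3

**Proof of Lemma 3.1.** At $c^a$, action $a$ gives the agent $L(p)+s_p(a)$, every other action gives at most $L(p)$, and some action gives at least $L(p)$. This proves item 1. Moving from $c$ to $c^a$ weakly lowers the cost of $a$ and weakly raises all other costs, which proves item 2.

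Now fix $c\in\mathcal C$, and let $a$ be the action played. There are two cases.

- If $V(p,c)>L(p)$, then $c_a<h_a$ and $s_p(a)>0$. Hence $U(p,c)=u_p(a)=U(p,c^a)$.
- If $V(p,c)=L(p)$, take any $c'\in\mathcal C$ with $c'\ge c$. Then $V(p,c')=L(p)$, so every best response at $c'$ is a best response at $c$. Hence $U(p,c)\ge U(p,c')$.

Taking $c'=h$ proves item 3, since the listed values are attained by item 1. For item 4, let $c=c^S$. In the first case $a\in S$, and in the second we take $c'=c^b$ for any $b\in S$. ∎

**Proof of Lemma 3.2.** The case $t=0$ is immediate. Otherwise $F_a\cdot p\ge t>0$, and we multiply $p$ by $1-t/(F_a\cdot p)\in[0,1)$. The expected payment for $a$ falls by exactly $t$, and no other expected payment rises. Thus $a$ remains a best response, and the principal gets at least $u_p(a)+t$.

For (2), take $c=c^a$ and $t=s_p(a)$. The hypothesis holds because $F_a\cdot p-\ell_a-t=L(p)$. ∎

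**Proof of Lemma 3.3.** The case $\eta=0$ is immediate. Let $\alpha=\sqrt\eta>0$, and let $b$ be played under $\tilde p$ at $c$. Then
$$F_b\cdot p-c_b+\alpha u_p(b)\ge F_a\cdot p-c_a+\alpha u_p(a)\ge F_b\cdot p-c_b-\eta+\alpha u_p(a).$$
Hence $u_p(b)\ge u_p(a)-\alpha$. Since $u_p(a)\le1$, we get $U(\tilde p,c)=(1-\alpha)u_p(b)\ge u_p(a)-2\alpha$. ∎

## B Proofs Omitted from Section 4

For $\Pi\in\mathcal M$, let $x_a=\max_{p\in\Pi}F_a\cdot p$. Facing $\Pi$, the agent plays an action maximizing $x_a-c_a$, with ties broken in the principal's favor, and the principal gets $F_a\cdot r-x_a$. Along the edge of $a$, the comparison among the other actions does not change. Therefore $U(\Pi,\cdot)$ takes at most two values on each edge. The same holds for a single contract, viewed as a menu of size one.

**Proof of Theorem 4.1.** Let $\Pi\in\mathcal M$ have regret $\rho$, and write $v=U(\Pi,h)$ and $v_a=U(\Pi,c^a)$.

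We claim that $|v_a-v|\le\rho$. If $v_a\ne v$, these are the only values of $U(\Pi,\cdot)$ on the edge of $a$. The image of the edge under $\mathrm{OPT}$ is then contained in $[v,v+\rho]\cup[v_a,v_a+\rho]$ and meets both intervals. The image is connected, so the intervals intersect, which proves the claim. By Lemma 3.1(2),
$$B\le\max_av_a+\rho\le v+2\rho.$$

Let $p$ be the contract selected by $h$. Then $U(p,h)=v$ and $L(p)=\max_b(x_b-h_b)$. If $s_p(a)>0$, then $x_a-\ell_a>L(p)$, so type $c^a$ plays $a$ under $\Pi$. Hence
$$u_p(a)\ge F_a\cdot r-x_a=v_a\ge v-\rho.$$
Lemma 3.1(3) gives $G\ge v-\rho$, and so $\Delta\le3\rho$. ∎

**Proof of Lemma 4.2.** Let $\gamma$ have regret $\rho$, and let $[\mu,\mu+D]$ be the image of an edge under $\mathrm{OPT}$. We may assume $D>0$.

For each $p$, the function $U(p,\cdot)$ takes at most two values on the edge, and its minimum there is at most $\mu$. Let $X_p=(\max U(p,\cdot)-\mu)^+$, with the maximum taken over the edge. Since $U\le\mathrm{OPT}$, a type on the edge with $\mathrm{OPT}(c)=\mu+t$ satisfies $U(p,c)\le\mu+X_p\mathbf 1\{X_p\le t\}$. Hence
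$$\rho\ge t-\mathbb E_{p\sim\gamma}\big[X_p\mathbf 1\{X_p\le t\}\big]\qquad\text{for all }t\in[0,D].$$
Draw $t\in[0,D]$ with $\Pr[t\ge x]=\min\{1,D/(ex)\}$ for $0<x\le D$. Then $\mathbb E[t]=2D/e$, and $x\Pr[t\ge x]\le D/e$ for all $x\ge0$. Averaging over $t$ gives $\rho\ge D/e$. ∎

**Proof of Theorem 4.3.** Let $\gamma$ have regret $\rho$. We show that $\Delta\le57\rho$, and we may assume $\Delta>(8e+4)\rho$.

*Step 1: losses at the endpoints of the edges.* All edges contain $h$, and $B$ is attained on one of them. Lemma 4.2 thus gives $\mathrm{OPT}(h)\ge B-e\rho$ and $\mathrm{OPT}(c^a)\ge B-2e\rho$ for every $a$. Hence
$$\mathbb E_{p\sim\gamma}[B-U(p,h)]\le(e+1)\rho,\qquad\mathbb E_{p\sim\gamma}[B-U(p,c^a)]\le(2e+1)\rho.$$
Both integrands are nonnegative, so Markov's inequality gives
$$\Pr_{p\sim\gamma}[U(p,h)\le G]\le\frac{(e+1)\rho}{\Delta},\qquad\Pr_{p\sim\gamma}\Big[U(p,c^a)<B-\frac\Delta4\Big]\le\frac{(8e+4)\rho}{\Delta}.\tag{4}$$

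*Step 2: a random type.* Partition the real line into cells $[i\Delta/2,(i+1)\Delta/2)$, and mark each cell independently with probability $1/3$. Let $T$ be the set of actions $a$ such that $w_a$ lies in a marked cell. Independently draw $\hat p\sim\gamma$, and define
$$S=\{a\in T:\ U(\hat p,c^a)\ge B-\Delta/4\}.$$
Whenever $S$ is nonempty, Lemma 3.1(4) gives
$$\mathrm{OPT}(c^S)\ge U(\hat p,c^S)\ge B-\Delta/4.\tag{5}$$

*Step 3: the loss of a fixed contract.* Fix $p$ with $U(p,h)>G$. By the definition of $G$ and Lemma 3.1(3), some action $b$ has $s_p(b)>0$ and $u_p(b)\le B-\Delta$. Let
$$N=\{a:\ s_p(a)\ge s_p(b),\ u_p(a)>B-\Delta/2\}.$$
By (1) and (2), every $a\in N$ satisfies
$$w_a>w_b+\Delta/2\qquad\text{and}\qquad w_a-L(p)\in(B-\Delta/2,\,B].$$
The welfares of the actions in $N$ therefore lie in at most two cells, neither of which contains $w_b$. With probability at least $\frac13(\frac23)^2=\frac4{27}$, we have $b\in T$ and $N\cap T=\emptyset$. Independently, by (4), we have $U(\hat p,c^b)\ge B-\Delta/4$ with probability at least $1-(8e+4)\rho/\Delta$.

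Suppose that both events occur. Then $b\in S$, so $V(p,c^S)\ge L(p)+s_p(b)>L(p)$. The action played at $c^S$ therefore belongs to $S$ and has lead at least $s_p(b)$. It is not in $N$, so $U(p,c^S)\le B-\Delta/2$. By (5),
$$\mathrm{OPT}(c^S)-U(p,c^S)\ge\Delta/4.$$

*Step 4: averaging.* The difference $\mathrm{OPT}(c^S)-U(p,c^S)$ is always nonnegative. Average it over $S$ and an independent $p\sim\gamma$. Using (4),
$$\rho\ge\frac\Delta4\cdot\frac4{27}\Big(1-\frac{(e+1)\rho}\Delta\Big)\Big(1-\frac{(8e+4)\rho}\Delta\Big)\ge\frac{\Delta-(9e+5)\rho}{27}.$$
Thus $\Delta\le(32+9e)\rho\le57\rho$. ∎

## C Proofs Omitted from Section 5

Since $V(p,c)+U(p,c)\le1$ and $\Gamma$ has finite regret, $V(\Gamma,c)$ is finite. Type $c$ could select $\gamma^h$, and type $h$ could select $\gamma^c$. Hence
$$\mathbb E_{p\sim\gamma^h}[V(p,c)-L(p)]\le V(\Gamma,c)-V(\Gamma,h)\le\mathbb E_{p\sim\gamma^c}[V(p,c)-L(p)].\tag{6}$$
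Also $s(p)\in[0,1]$, because $s_p(a)\le h_a-\ell_a$, with equality for a best response at $h$.

**Proof of Lemma 5.1.** For every $p$,
$$V(p,c^a)-L(p)=s_p(a)^+\le\mathrm{OPT}(c^a)-U(p,c^a).$$
The equality is Lemma 3.1(1). The inequality is trivial if $s_p(a)\le0$, and otherwise follows from Lemma 3.1(1) and (2). Substitute this into (6) with $c=c^a$. The right-hand side is then at most $\mathrm{OPT}(c^a)-U(\Gamma,c^a)\le\rho$. ∎

**Proof of Lemma 5.2.** If $a$ is played under $p$ at $c$, then $0\le V(p,c)-L(p)\le s_p(a)$. By (2), it follows that $V(p,c)-L(p)\le B-U(p,c)$. Hence (6) gives, for every $c\in\mathcal C$,
$$\mathbb E_{p\sim\gamma^h}[V(p,c)-L(p)]\le B-U(\Gamma,c)\le B-\mathrm{OPT}(c)+\rho.\tag{7}$$

Given a contract $\hat p$, define a type $\hat c$ by
$$\hat c_a=\ell_a+s_{\hat p}(a)^+=\max\{\ell_a,\ F_a\cdot\hat p-L(\hat p)\}.$$
Then $\hat c\in\mathcal C$ and $V(\hat p,\hat c)=L(\hat p)$. Every best response to $\hat p$ at $h$ is thus a best response at $\hat c$, so $\mathrm{OPT}(\hat c)\ge U(\hat p,h)$.

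For each $p$, let $b(p)$ be an action with lead $s(p)$. Playing $b(p)$ shows that $V(p,\hat c)-L(p)\ge s(p)-s_{\hat p}(b(p))^+$. Applying (7) at $\hat c$ gives
$$\mathbb E_{p\sim\gamma^h}\big[s(p)-s_{\hat p}(b(p))^+\big]\le B-U(\hat p,h)+\rho.$$
Now average over $\hat p\sim\gamma^h$, drawn independently of $p$. For every fixed $p$, Lemma 5.1 gives $\mathbb E_{\hat p}[s_{\hat p}(b(p))^+]\le\rho$. Moreover, $\mathbb E_{\hat p}[U(\hat p,h)]\ge\mathrm{OPT}(h)-\rho$. The claim follows. ∎

**Proof of Lemma 5.3.** Suppose that $U(p,c)>\mathrm{OPT}(h)$ for some $p$ and $c\in\mathcal C'$, and let $b$ be the action played. By Lemma 3.1(2) applied to $\mathcal C'$, action $b$ is a best response when its cost is $\ell'_b$ and all other costs are at their upper ends. This type is not $h$, since $u_p(b)>\mathrm{OPT}(h)$. Therefore $\ell'_b=\ell_b+4\rho$.

Let $\bar c$ have $\bar c_b=\ell_b+2\rho$ and agree with $h$ elsewhere. Lemma 3.2 with $t=2\rho$ gives
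$$\mathrm{OPT}(\bar c)\ge u_p(b)+2\rho>\mathrm{OPT}(h)+2\rho.$$
Let $\pi$ be the probability that type $\bar c$ plays $b$ under $\Gamma$. Whenever it plays another action, that action is also a best response at $h$, so the principal gets at most $\mathrm{OPT}(h)$. Hence
$$(1-\pi)\big(\mathrm{OPT}(\bar c)-\mathrm{OPT}(h)\big)\le\rho,$$
and so $\pi>1/2$.

Type $c^b$ can copy the selection and the actions of type $\bar c$, saving $2\rho$ whenever $b$ is played. Since $V(\Gamma,\bar c)\ge V(\Gamma,h)$,
$$V(\Gamma,c^b)\ge V(\Gamma,\bar c)+2\rho\pi>V(\Gamma,h)+\rho.$$
This contradicts Lemma 5.1. ∎

**Proof of Theorem 5.4.** It suffices to prove $\Delta\le10\sqrt\rho$ whenever $\rho>0$ and $\mathcal R(\Gamma)\le\rho$. Since $\Delta\le1$, we may assume $\rho\le1/100$.

Consider the interval instance $\mathcal C'$ of Lemma 5.3. It has the same type $h$, the menu $\Gamma$ has regret at most $\rho$ on it, and its largest value of $\mathrm{OPT}$ is $\mathrm{OPT}(h)$. By Lemma 5.2, the expected largest lead in $\mathcal C'$ is at most $3\rho$. Leads in $\mathcal C$ exceed those in $\mathcal C'$ by at most $4\rho$, so
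$$\mathbb E_{p\sim\gamma^h}[s(p)]\le7\rho.$$

Under $p$, the action played at $h$ gives every type at least $L(p)$, and no action gives any type more than $L(p)+s(p)$. Lemma 3.3 with $\eta=s(p)$ therefore gives $G\ge U(p,h)-2\sqrt{s(p)}$. Averaging over $p\sim\gamma^h$ and using Jensen's inequality,
$$G\ge\mathrm{OPT}(h)-\rho-2\sqrt{7\rho}.$$

Next, take a type and a contract attaining $B$. Raising each cost by at most $4\rho$ moves the type into $\mathcal C'$, and it leaves the action originally played within $4\rho$ of optimal for the agent. Lemmas 3.3 and 5.3 give $\mathrm{OPT}(h)\ge B-4\sqrt\rho$. Therefore
$$\Delta\le\rho+(4+2\sqrt7)\sqrt\rho\le10\sqrt\rho.\qquad∎$$

**Proof of Theorem 5.6.** We have $\varepsilon\le1/100$ and
$$(x_0,x_1,x_2,x_3)=\big(\tfrac18-\varepsilon,\ \tfrac18+\varepsilon,\ \tfrac18+3\varepsilon,\ \tfrac18+6\varepsilon\big).$$
All specified probabilities are nonnegative. Each action puts at most $\varepsilon$ in total on $\omega_1,\omega_2,\omega_3$, and less than $3/4$ on $\omega_+$. The instance is therefore well defined.

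*Step 1: two inequalities.* For $j\in\{1,2,3\}$ and every contract $p$, we claim that
$$(F_j-F_{j-1})\cdot p\le\frac{\varepsilon+g}{x_j}\,F_j\cdot p,\qquad F_z\cdot p\ge\frac{\lambda_j}{x_j}\,F_j\cdot p.\tag{8}$$
Since $p\ge0$, it suffices to check them outcome by outcome.

- For $\omega_k$ with $k<j$, both hold because $F_{j,\omega_k}=0$.
- For $\omega_k$ with $k\ge j$, write $F_{j,\omega_k}=\varepsilon y$. We have $y\ge x_j$, since $x_k-x_j\ge2(k-j)\varepsilon$ and $g\le\varepsilon$. The first inequality follows from $F_{j,\omega_k}-F_{j-1,\omega_k}=\varepsilon(\varepsilon+g)$. For the second, $y=h_j+\lambda_k-(k-j)g$ and $0\le\lambda_j\le\lambda_k$, so $\lambda_jy\le\lambda_j(h_j+\lambda_k)\le\lambda_kx_j$.
- For $\omega_+$, the first follows from $x_j-x_{j-1}\le3\varepsilon$ and $(\frac12+x_j)/x_j\ge3$. The second follows from $\lambda_j/x_j\le24\varepsilon\le\frac14$.
- For $\omega_-$, the first follows from $F_{j-1,\omega_-}\ge\frac12-x_{j-1}-\varepsilon\ge\frac12-x_j\ge F_{j,\omega_-}$. The second follows from $F_{z,\omega_-}\ge\frac14\ge\lambda_j/x_j$.

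*Step 2: an upper bound on $B$.* If $j\ge1$ is a best response at $c$, then $F_j\cdot p-c_j\ge F_z\cdot p$. By (8) and $x_j\le2h_j$,
$$F_j\cdot p\ge x_jc_j/h_j\ge x_j-2\delta.\tag{9}$$
The principal then gets at most $\frac12+2\delta$. If action $0$ is played, the principal gets at most $w_0=\frac12-\varepsilon+\delta$. If $z$ is played, the principal gets at most $\frac14$. Hence $B\le\frac12+2\delta$.

*Step 3: an upper bound on $G$.* Fix $p$. If type $h$ plays $z$ or $0$, then $U(p,h)\le\frac12-\varepsilon+\delta$. Suppose instead that it plays $j\ge1$. Then (9) at $c=h$ gives $L(p)\ge\lambda_j$.

If $s_p(j-1)>0$, then Lemma 3.1(1) and (1) give
$$U(p,c^{j-1})<w_{j-1}-\lambda_j=\tfrac12+\lambda_{j-1}+\delta-\lambda_j\le\tfrac12-\varepsilon+\delta.$$
Otherwise, $(F_j-F_{j-1})\cdot p\ge h_j-\ell_{j-1}=\varepsilon+\delta$. By (8),
$$F_j\cdot p-x_j\ge x_j\,\frac{\delta-g}{\varepsilon+g}\ge\frac18\cdot\frac{\delta/12}{1.01\,\varepsilon}\ge\frac\varepsilon{100},$$
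so $U(p,h)\le\frac12-\varepsilon/100$. In every case some type gives the principal at most $\frac12-\varepsilon/100$. Thus $G\le\frac12-\varepsilon/100$.

*Step 4: the contracts $p^k$.* Write $\varphi_j=h_j-c_j\in[0,\delta]$. Under $p^k$, the agent gets $\lambda_k-(k-j)g+\varphi_j$ from an action $j\le k$, a negative utility from an action $j>k$, and $\lambda_k$ from $z$. Since $2g>\delta$,
$$V(p^k,c)=\lambda_k+\psi_k,\qquad\text{where }\psi_k=\max\{\varphi_k,\ \varphi_{k-1}-g\}\in[0,\delta].$$
Say that $p^k$ *fails* if $\varphi_{k-1}-g>\varphi_k$. In that case $\varphi_{k-1}>g$ and $\psi_k\le\delta/12$. If $p^k$ does not fail, then action $k$ is a best response and $U(p^k,c)\ge\frac12$. None of them fails at $h$, so $B\ge\frac12$ and $\Delta\ge\varepsilon/100$.

*Step 5: the menu.* The first item is $p^2$ with $\delta/2$ added to every payment. The second is the lottery that draws $p^1$ with probability $2/3$ and $p^3$ with probability $1/3$. The agent values them at $\varepsilon+Y_1$ and $\varepsilon+Y_2$, where
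$$Y_1=\psi_2+\frac\delta2,\qquad Y_2=\frac{2\psi_1+\psi_3}3.$$

- If $p^1$ fails, then $Y_2\le7\delta/18<\delta/2\le Y_1$, and the agent selects the first item.
- If $p^2$ fails, then $Y_1\le7\delta/12<11\delta/18<Y_2$, and the agent selects the second item.
- If $p^3$ fails, then $Y_2\le\delta<g+\delta/2<Y_1$, and the agent selects the first item.

The selected item thus never involves a failing contract. The principal gets at least $\frac12-\delta/2$ from every type, so by Step 2 the regret is at most $5\delta/2$.

The remaining statements follow from $\sqrt\delta/100\le\Delta\le2\sqrt{2\delta}$ and Theorems 4.1, 4.3, and 5.4. ∎

## D Proofs Omitted from Section 6

**Proof of Theorem 6.1.** Let $(p,y)$ be feasible for (3), and let $a$ be played at some $c\in\mathcal C$. If $a\in H$, then $U(p,c)\ge y$. Otherwise,
$$F_a\cdot p-c_a\le F_a\cdot p-\ell_a\le F_j\cdot p-h_j\le F_j\cdot p-c_j.$$
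Then $j$ is also a best response, and $U(p,c)\ge u_p(j)\ge y$. Hence $p$ guarantees at least $y$.

Conversely, take any $p$ and let $y=\min_cU(p,c)$. Let $j$ be the action played at $h$, and let $H=\{a:w_a\ge y+L(p)\}$. Then $u_p(j)\ge y$ and $L(p)=F_j\cdot p-h_j$. Consider any action $a$.

- If $s_p(a)>0$, then $u_p(a)\ge y$ by Lemma 3.1(3), and $a\in H$ by (1).
- If $s_p(a)\le0$ and $a\in H$, then $u_p(a)\ge w_a-L(p)\ge y$ by (1).
- If $s_p(a)\le0$ and $a\notin H$, then the second constraint of (3) holds by the definition of the lead.

Thus $(p,y)$ is feasible for one of the programs. There are at most $n(n+1)$ programs, and each is bounded above by $1$. Their best value is therefore attained, and it equals $G$. ∎

## E Proofs Omitted from Section 7

**Proof of Proposition 7.1.** Let $\varepsilon=\sqrt\delta$, $k=\lceil1/\varepsilon\rceil$, $\sigma=\varepsilon/k$, and $\theta=2^{-1/q}$.

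*Construction.* The actions are $z,b,1,\dots,k$. The known costs are $c_z=0$ and $c_b=\frac14-\varepsilon$. The vector $(c_1,\dots,c_k)$ ranges over the $L_q$-ball of radius $\delta$ whose center has all coordinates equal to $\frac14-\theta\delta$. Since $2\theta^q=1$, at most one of these costs exceeds $\frac14$.

Outcome $\omega_+$ has reward $1$, and outcomes $\omega_1,\dots,\omega_k,\omega_-$ have reward $0$. Action $i$ yields $\omega_+$ with probability $\frac34$ and $\omega_i$ with probability $\sigma$. Action $b$ yields $\omega_+$ with probability $\frac34-2\varepsilon$ and each $\omega_i$ with probability $(1-4\varepsilon)\sigma$. All remaining probability, including all that of $z$, is on $\omega_-$.

*Menus and randomized contracts.* Let $p^i$ pay $1/(4\sigma)$ on $\omega_i$ and nothing elsewhere. Under $p^i$, the agent gets $\frac14-c_i$ from action $i$, zero from $b$ and $z$, and a negative utility from the other actions. The principal gets $\frac12$ if $c_i\le\frac14$, and $\frac12-\varepsilon$ otherwise. Since $\mathrm{OPT}$ is at most the largest welfare, we have $\frac12\le\mathrm{OPT}(c)\le\frac12+2\delta$ for every type.

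From the menu $\{p^1,p^2\}$, the contract with the smaller $c_i$ is optimal for the agent and gives the principal $\frac12$. This menu has regret at most $2\delta$. The uniform lottery over $p^1,\dots,p^k$ has regret at most $2\delta+\varepsilon/k\le3\delta$.

*Deterministic contracts.* Fix $p$. Write $F_i\cdot p=y+y_i$, where $y_i=\sigma p_{\omega_i}$, and $y$ is the contribution of $\omega_+$ and $\omega_-$, which does not depend on $i$. Since $F_{b,\omega_-}\ge F_{i,\omega_-}$,
$$F_b\cdot p\ge\Big(1-\frac{8\varepsilon}3\Big)y+(1-4\varepsilon)\sum_iy_i.$$
Choose $i$ maximizing $y_i$, and take the type obtained from the center by raising $c_i$ by $\delta$. We consider each action that this type may play.

- If it plays $z$ or $b$, the principal gets at most $\frac12-\varepsilon$.
- If it plays $i$, then $\varepsilon+(1-\theta)\delta\le(F_i-F_b)\cdot p\le4\varepsilon\,F_i\cdot p$. The principal gets at most $\frac12-(1-\theta)\varepsilon/4$.
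- If it plays $j\in\{1,\dots,k\}\setminus\{i\}$, then $y_i\ge y_j$ and $2(1-4\varepsilon)\ge1$ give $\varepsilon-\theta\delta\le(F_j-F_b)\cdot p\le8\varepsilon y/3$. Hence $y\ge0.37$, and the principal gets at most $0.38$.

In every case, the regret is at least $(1-\theta)\varepsilon/4$. ∎
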